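# Minimizing Beam-On Time for Multileaf Collimators with a Single Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boland, Hamacher and Lenzen proved that a nonnegative integer $m\times n$ intensity matrix can be decomposed in polynomial time into shape matrices without interleaf motion so that the beam-on time is minimal. We give a short, self-contained proof of this theorem. Each bixel is described by the midpoint of the time interval in which it is exposed. In these variables the exclusion of interleaf motion is a Lipschitz condition on a line, and an optimal solution is given by one explicit recurrence, which is verified by the triangle inequality. No network, linear programming or duality is used. The proof also recovers the known fact that the optimal weights can be chosen integer, and it yields an optimal decomposition into $K\le 2mn$ shape matrices in $O(mn+Km)$ arithmetic operations.

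## 1 Introduction

In radiation therapy, different parts of a beam have to deliver different doses, so that a tumor can be treated while the organs around it are spared. The cross-section of the beam is therefore divided into cells, called **bixels**, and the treatment plan prescribes an exposure time for each of them. A **multileaf collimator** (MLC) realizes these times by a sequence of apertures, formed by metal leaves which enter each row of bixels from both sides. The total time for which the source is switched on should be as small as possible.

The main result of [Boland et al., 2002], their Theorem 4.2, is that this problem is polynomially solvable even if opposite leaves in adjacent rows may not pass each other. The purpose of this paper is to prove that theorem as directly as possible.

Section 2 states the problem and discusses the earlier proofs. The new proof occupies Sections 3 and 4: the former replaces decompositions by timetables, and the latter writes down a shortest timetable. Section 5 adds an example and remarks on integrality and running time, none of which is needed for the theorem.

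## 2 Decomposing Intensity Matrices into Shape Matrices

Let $\mathcal I=(I_{ij})$ be an $m\times n$ matrix of nonnegative integers, and put $I_{i0}:=0$. A **leaf configuration** assigns to each row $i$ a left leaf position $l_i\in\{0,\dots,n\}$ and a right leaf position $r_i\in\{1,\dots,n+1\}$ such that

$$l_k<r_i\qquad\text{whenever } |i-k|\le 1. \tag{1}$$

For $k=i$ this keeps the two leaves of a row in order, and for $k=i\pm1$ it excludes **interleaf motion**. The **shape matrix** of the configuration has entry 1 at $(i,j)$ if $l_i<j<r_i$, and entry 0 otherwise. A **decomposition** of $\mathcal I$ is a representation

$$\mathcal I=\sum_{p=1}^K\alpha_pS_p \tag{2}$$

with shape matrices $S_p$ and real weights $\alpha_p>0$. Its **beam-on time** is $\sum_p\alpha_p$. The **MLC problem with minimal beam-on time** asks for a decomposition which minimizes this sum.

[Boland et al., 2002] represent shape matrices by paths in a network with $O(mn^4)$ arcs. They then apply either the equivalence of separation and optimization or a polynomial algorithm for linear programming. Several combinatorial proofs followed. [Kamath et al., 2003] schedule each row separately and remove collisions one after another by delaying leaves. [Baatar et al., 2005] give an integer program which records how long each leaf position is used, and solve it by an $O(m^2n)$ algorithm. [Kalinowski, 2005] shows by duality that the optimum is the maximal weight of a path in a digraph on the bixels.

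The simplest treatments known to us, and the closest to ours, are those of [Kalinowski, 2008] and [Engelbeen and Fiorini, 2010]. The former reads the shape matrices off maximal path weights and certifies optimality by a dual solution. The latter reduces the problem to finding an optimal potential in an auxiliary network without negative cycles.

Part of our argument is shared with this literature. Moving all leaves in one direction is the sweep technique of [Bortfeld et al., 1994], and shifting exposure intervals in time is the "rod pushing" of [Siochi, 1999]. Up to notation, the inequalities of Section 3 are those underlying [Baatar et al., 2005] and [Engelbeen and Fiorini, 2010]; we prove what we need about them in two paragraphs.

The simplification lies in how these inequalities are solved. Adjacent rows constrain each other in both directions, and the earlier combinatorial proofs resolve this circular dependence by a correction procedure or by optimal paths in a digraph with cycles. In terms of midpoints, the dependence is just a distance between points on a line. The classical formula for a Lipschitz envelope ([McShane, 1934]) then gives existence, optimality and the algorithm at once. We have not seen this step in the literature on leaf sequencing.

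## 3 A Timetable Formulation

Think of bixel $(i,j)$ as being uncovered by the right leaf at time $u_{ij}$ and covered by the left leaf at time $v_{ij}$. A **timetable** consists of real numbers $u_{ij}$ and $v_{ij}=u_{ij}+I_{ij}$, for $i=1,\dots,m$ and $j=0,\dots,n$, such that $u_{i0}=0$ and, for $j\ge1$,

$$u_{i,j-1}\le u_{ij},\qquad v_{i,j-1}\le v_{ij}, \tag{3}$$

$$u_{ij}\le v_{kj}\qquad\text{whenever } |i-k|\le1. \tag{4}$$

Its **length** is $\max_i v_{in}$.

*From a decomposition to a timetable.* Take any decomposition (2), with beam-on time $T$, and fix a leaf configuration for each $S_p$. Let $u_{ij}$ be the total weight of the configurations with $r_i\le j$, and $v_{ij}$ the total weight of those with $l_i<j$. These numbers vanish for $j=0$, are nondecreasing in $j$, and are at most $T$. By (1), $r_i\le j$ implies $l_k<j$ whenever $|i-k|\le 1$, which gives (4). The case $k=i$ also shows that $v_{ij}-u_{ij}$ is the total weight of the configurations with $l_i<j<r_i$, which is $I_{ij}$.

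*From a timetable to a decomposition.* Take a timetable of length $T$. For $t\ge0$ put

$$l_i(t):=\#\{j\ge1: v_{ij}\le t\},\qquad r_i(t):=1+\#\{j\ge1: u_{ij}\le t\}. \tag{5}$$

By (4), every $j$ counted in $l_k(t)$ is counted in $r_i(t)$ whenever $|i-k|\le1$. So (5) is a leaf configuration. By (3),

$$l_i(t)<j<r_i(t)\iff u_{ij}\le t<v_{ij}.$$

Let $0=t_0<t_1<\dots<t_K=T$ be the distinct values among all $u_{ij}$ and $v_{ij}$, so that $K\le 2mn$. For $p=1,\dots,K$, give the configuration at time $t_{p-1}$ the weight $t_p-t_{p-1}$. The weights add up to $T$, and those of the configurations which expose bixel $(i,j)$ add up to $v_{ij}-u_{ij}=I_{ij}$.

The two constructions prove our first lemma.

**Lemma 3.1** *A decomposition with beam-on time $T$ yields a timetable of length at most $T$. A timetable of length $T$ yields, through (5), a decomposition with beam-on time $T$ and at most $2mn$ shape matrices.*

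## 4 A Recurrence for the Midpoints

A timetable is determined by its **midpoints** $x_{ij}$, where

$$u_{ij}=x_{ij}-\tfrac12I_{ij},\qquad v_{ij}=x_{ij}+\tfrac12I_{ij},\qquad x_{i0}=0.$$

Now lay the entries of column $j$ end to end as segments on a line. The center of the $i$th segment is

$$c_{ij}:=I_{1j}+\dots+I_{i-1,j}+\tfrac12I_{ij}.$$

The two inequalities (3) together say that

$$x_{ij}\ge x_{i,j-1}+\tfrac12|I_{ij}-I_{i,j-1}|. \tag{6}$$

Condition (4) is automatic for $k=i$. For rows $i$ and $i+1$, taken in both orders, it says that

$$|x_{i+1,j}-x_{ij}|\le\tfrac12(I_{ij}+I_{i+1,j})=c_{i+1,j}-c_{ij}.$$

Summing over consecutive rows, we see that (4) is equivalent to the Lipschitz condition

$$|x_{ij}-x_{kj}|\le|c_{ij}-c_{kj}|\qquad\text{for all } i,k. \tag{7}$$

Define $x^*$ column by column, starting from $x^*_{i0}:=0$, by

$$\boxed{\;x^*_{ij}:=\max_{1\le k\le m}\Big(x^*_{k,j-1}+\tfrac12|I_{kj}-I_{k,j-1}|-|c_{ij}-c_{kj}|\Big).\;} \tag{8}$$

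*Feasibility.* The term $k=i$ in (8) shows that $x^*$ satisfies (6). If $i$ is replaced by $i'$, then each term in (8) changes by at most $|c_{ij}-c_{i'j}|$, by the triangle inequality. The same is therefore true of the maximum, so $x^*$ satisfies (7).

*Minimality.* Let $x$ be the midpoints of any timetable. Applying (7) and then (6) gives, for every $k$,

$$x_{ij}\;\ge\;x_{kj}-|c_{ij}-c_{kj}|\;\ge\;x_{k,j-1}+\tfrac12|I_{kj}-I_{k,j-1}|-|c_{ij}-c_{kj}|.$$

Comparison with (8) gives $x_{ij}\ge x^*_{ij}$ by induction on $j$. We record both facts.

**Lemma 4.1** *The numbers $x^*_{ij}$ are the midpoints of a timetable, and the midpoints of every timetable satisfy $x_{ij}\ge x^*_{ij}$ for all $i,j$.*

In particular this timetable has minimal length, so by Lemma 3.1 the decomposition obtained from it has minimal beam-on time.

It remains to count arithmetic operations, among which we include comparisons. Evaluating (8) takes $O(m^2n)$ of them. Sorting the endpoints and evaluating (5) at no more than $2mn$ times takes $O(m^2n^2)$. The numbers involved stay small. They are multiples of $\frac12$, and from column $j-1$ to column $j$ the largest midpoint grows by at most $\frac12\sum_k(I_{kj}+I_{k,j-1})$, so all $x^*_{ij}$ lie between 0 and the sum of the entries of $\mathcal I$. This completes the proof of the theorem of [Boland et al., 2002].

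**Theorem 4.2** *For nonnegative integer $m\times n$ intensity matrices, the MLC problem with minimal beam-on time, with interleaf motion excluded, can be solved with a number of arithmetic operations polynomial in $m$ and $n$, on numbers whose size is polynomial in that of the input. The minimal beam-on time is*

$$\max_{1\le i\le m}\big(x^*_{in}+\tfrac12I_{in}\big),$$

*where $x^*$ is given by (8), and it is attained with at most $2mn$ shape matrices.*

## 5 A Numerical Example and Some Consequences

**Example 5.1** *For the following intensity matrix, the centers and the midpoints (8) in columns $1,2,3$ are*

$$\mathcal I=\begin{pmatrix}3&0&0\\0&1&0\\0&0&3\end{pmatrix},\qquad
c=\begin{pmatrix}1.5&0&0\\3&0.5&0\\3&1&1.5\end{pmatrix},\qquad
x^*=\begin{pmatrix}1.5&3&3\\0&2.5&3\\0&2&3.5\end{pmatrix}.$$

*The diagonal bixels are exposed during $[0,3)$, $[2,3)$ and $[2,5)$. Evaluating (5) at $t=0,2,3$ gives*

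$$\mathcal I=2\begin{pmatrix}1&0&0\\0&0&0\\0&0&0\end{pmatrix}+1\begin{pmatrix}1&0&0\\0&1&0\\0&0&1\end{pmatrix}+2\begin{pmatrix}0&0&0\\0&0&0\\0&0&1\end{pmatrix},$$

*with the minimal beam-on time 5.*

*Integrality.* Since $\mathcal I$ is integer, rounding all $u_{ij}$ and $v_{ij}$ down turns a timetable into a timetable. The timetable of Lemma 4.1 cannot be lowered, so its endpoints are integers already, and so are the weights $t_p-t_{p-1}$. The existence of an integer optimum is known; see, for instance, [Kalinowski, 2005].

*Running time.* Fix $j$ and write $b_k:=x^*_{k,j-1}+\frac12|I_{kj}-I_{k,j-1}|$. Since $c_{ij}$ is nondecreasing in $i$, formula (8) reads

$$x^*_{ij}=\max\Big\{\max_{k\le i}(b_k+c_{kj})-c_{ij},\ \ \max_{k\ge i}(b_k-c_{kj})+c_{ij}\Big\}.$$

The inner maxima are found for all $i$ by one pass down and one pass up the column, as in the distance transform of [Rosenfeld and Pfaltz, 1966]. Thus $x^*$ costs $O(mn)$ operations.

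Sorting can be avoided as well. If the leaves are at $l_i,r_i$ at time $t_{p-1}$, then by (3) the next time $t_p$ is the least of the numbers $v_{i,l_i+1}$ (for $l_i<n$) and $u_{i,r_i}$ (for $r_i\le n$). Each leaf is then advanced as long as its next number is at most $t_p$. This costs $O(m)$ operations per shape matrix, plus at most $2mn$ advances in total, including those needed to find the configuration at time 0. These remarks sharpen Theorem 4.2 as follows.

**Corollary 5.2** *In the setting of Theorem 4.2, the minimal beam-on time can be computed in $O(mn)$ arithmetic operations. An optimal decomposition with integer weights, given as a list of $K\le2mn$ leaf configurations, can be computed in $O(mn+Km)$ arithmetic operations.*

The version of the problem in which interleaf motion is allowed is covered by the same proof. One imposes (1) and (4) only for $k=i$, omits (7), and keeps only the term $k=i$ in (8). With $I_{i,n+1}:=0$, this gives the well-known optimal value $\max_i\frac12\sum_{j=1}^{n+1}|I_{ij}-I_{i,j-1}|$.

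## 6 Conclusion and Further Research

The polynomial solvability of the MLC problem with minimal beam-on time rests on two elementary facts. Decompositions and timetables can be converted into each other without loss of time, and the earliest timetable is given by (8).

We have not tried to minimize the number of shape matrices, a problem which is strongly NP-hard even for one row ([Baatar et al., 2005]). It would be interesting to know which other restrictions on the leaves admit a formula as explicit as (8).
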